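# Mining sensitive data with arbitrary rules: fewer records than output bits

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A mining rule reads the frequencies of $U$ patterns and reports a $b$-bit answer, such as the best $K$ patterns subject to a constraint. We ask for a differentially private algorithm that reports the rule's exact answer on slightly perturbed frequencies. The exponential mechanism does this with about $b$ records. Square-root savings are known for special rules, such as unconstrained top-$K$ selection.

We obtain polynomial savings for every rule, under $(\epsilon,\delta)$-differential privacy. Fix the accuracy, $\epsilon$ and any $\xi>0$, and ignore factors polylogarithmic in $U$, $b$ and $1/\delta$. Then $b^{1/2+\xi}$ records suffice if they are drawn independently from a population that has a point of constant Tukey depth near its mean. The same bound holds for all product distributions, where the exponent $1/2$ is optimal. With no assumption on the data, $b^{2/3+\xi}$ records suffice. Privacy holds on every input. The algorithms are not computationally efficient.

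## 1. INTRODUCTION

Bhaskar, Laxman, Smith and Thakurta [4] gave private algorithms for finding the $K$ most frequent of $U$ itemsets. Their utility criterion asks for the correct answer on a nearby frequency vector. That criterion makes sense for any mining rule, and analysts use many rules besides top-$K$. They ask for patterns that are disjoint, that meet a budget, or that together form a good rule list or graphical model.

For top-$K$ itself the cost of privacy is understood. At constant accuracy, the algorithms of [4] need about $K\log U$ records. Approximate privacy lowers this to about $\sqrt K\log U$, which is optimal [9, 26, 28]. The standard proof selects one pattern at a time and applies advanced composition.

A general rule gives no such decomposition. Fixing part of an answer may exclude all good completions, and errors can accumulate from one choice to the next. One can instead choose the whole answer with the exponential mechanism [20], but then the cost is linear in its length. We ask whether the square-root saving needs any structure in the rule at all.

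### 1.1 Contributions

**Quantifying utility.** A rule is an arbitrary function from $[0,1]^U$ to a set of at most $2^b$ answers. We assume no linearity, monotonicity or continuity. An answer has error $\gamma$ if the rule produces it after each frequency is changed by at most $\gamma$.

**Evaluating utility.** We prove two bounds on the number $n$ of records sufficient for error $O(\gamma)$. The table omits a factor $n^\xi$, for any fixed $\xi>0$, and logarithmic factors whose degree depends on $\xi$.

| Data | Records | Source |
|---|---|---|
| Arbitrary | $b/(\epsilon\gamma)$ | Exponential mechanism |
| Independent draws, with a point of depth $\alpha$ within $\gamma$ of the mean | $\sqrt b/(\epsilon\gamma\min(\alpha,\gamma))$ | Theorem 3 |
| Arbitrary | $\big((b/\gamma^2)^{2/3}+1/\gamma^2\big)/\epsilon$ | Theorem 4 |

The depth condition allows strong correlations between patterns. It covers symmetric, log-concave and bounded-kurtosis populations, and mixtures of a few of these with a small arbitrary contamination. A preprocessing step covers all product distributions. For that class the exponent $1/2$ cannot be improved (Section 4).

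We do not know whether exponent $1/2$ holds without an assumption on the data. We also make no claim that the dependence on $\gamma$ is optimal.

**Evaluating efficiency.** These are bounds on sample size. Our algorithms use an exponentially large table that depends on the rule but not on the data.

**Techniques.** We first randomize the rule. After this, the answer distributions on any ball of radius $d$ are within Rényi divergence about $bd^2/\gamma^2$ of one distribution. The quadratic dependence on $d$ is the main step. We obtain it by repeatedly solving an entropy-regularized optimization problem at smaller scales.

The order of this divergence is close to one, so it does not give privacy directly. It does imply that a typical answer is supported by exponentially many nearby estimates at once. Our estimates are averages of small *panels* of records. The algorithm selects an answer that some panel still supports after any $D$ records are deleted. For panels of size $n_0$ and constant $\gamma,\epsilon$, it needs $D\approx n_0+b/n_0$. This is minimized at $n_0=\sqrt b$.

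Section 2 gives background. Section 3 presents and analyzes the algorithms. Section 4 gives examples and the matching lower bound, and Section 5 treats constrained ranking. Sections 6 and 7 discuss earlier work and open questions.

## 2. DIFFERENTIAL PRIVACY

A data set is $T=(x_1,\dots,x_n)$ with $x_i\in[0,1]^U$ and $n\ge2$. In itemset mining, $x_i$ indicates the itemsets contained in transaction $i$. The frequency vector is $f(T)=\frac1n\sum_i x_i$, and $f(P)$ denotes the mean of a population $P$. All norms are $\ell_\infty$ norms. Throughout, $b\ge1$, $0<\epsilon\le1$ and $0<\delta,\beta,\gamma\le\frac12$.

**DEFINITION 1 ([10, 11]).** An algorithm $\mathcal M$ is $(\epsilon,\delta)$-differentially private if, for all $T,T'$ differing in one record and all events $\mathcal O$,
$$\Pr[\mathcal M(T')\in\mathcal O]\le e^\epsilon\Pr[\mathcal M(T)\in\mathcal O]+\delta .$$

Entropy $H$, mutual information $I$ and relative entropy $\mathrm{KL}$ are in nats. For $A>1$ write
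$$D_A(\sigma\|\nu)=(A-1)\ln\sum_a\sigma(a)\left(\frac{\sigma(a)}{\nu(a)}\right)^{1/(A-1)} .$$
This is the Rényi divergence of order $A/(A-1)$. Suppose it is finite, and let $\rho^*$ be proportional to $(\sigma^A/\nu)^{1/(A-1)}$. Expanding the logarithms shows that every distribution $\rho$ on the support of $\sigma$ satisfies
$$\mathrm{KL}(\rho\|\nu)-A\,\mathrm{KL}(\rho\|\sigma)=D_A(\sigma\|\nu)-(A-1)\,\mathrm{KL}(\rho\|\rho^*).\tag{1}$$
If $D_A(\sigma\|\nu)\le k$ and $L\ge0$, Markov's inequality gives
$$\Pr_{a\sim\sigma}\big[\nu(a)<e^{-k-AL}\sigma(a)\big]\le e^{-L}.\tag{2}$$

We use the following form of the optimality conditions for channel capacity (cf. [13]).

**LEMMA 1.** *Let $\mathcal K$ be a nonempty compact set. Suppose that a real number $g(\kappa)$, and finitely many distributions $p^j_\kappa$ on finite sets, depend continuously on $\kappa\in\mathcal K$. Let $B_j>0$. There is a finitely supported distribution $\pi$ on $\mathcal K$, with mixtures $\bar p^j=\mathbb E_\pi p^j_\kappa$, such that*
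$$\mathrm{Val}(\kappa)=g(\kappa)-\sum_jB_j\,\mathbb E_{z\sim p_\kappa^j}\ln\bar p^j(z)$$
*is finite everywhere and attains its maximum at every support point of $\pi$.*

PROOF. Maximize $\mathbb E_\pi g+\sum_jB_jH(\bar p^j)$. This is a continuous function on the convex hull of the compact finite-dimensional set $\{(g(\kappa),(p^j_\kappa)_j)\}$. Hence a finitely supported maximizer exists. The one-sided derivative toward a point mass at $\kappa$ is $\mathrm{Val}(\kappa)-\mathbb E_\pi\mathrm{Val}$. It is nonpositive and has mean zero under $\pi$, so it vanishes on the support. □

## 3. PRIVATE MINING ALGORITHMS

Fix a rule $\mathcal R:[0,1]^U\to\mathcal A$ with $|\mathcal A|\le2^b$.

**DEFINITION 2 (VALID ANSWERS).** The set of $r$-valid answers at $w$ is
$$V_r(w)=\{\mathcal R(w'):w'\in[0,1]^U,\ \|w'-w\|\le r\}.$$

Let $W=\{0,\frac1n,\dots,1\}^U$. Rounding to $W$ moves a point by at most $1/(2n)$.

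**DEFINITION 3 (STABLE FAMILY).** A family $(\sigma_w)_{w\in W}$ of distributions on $\mathcal A$ is *$(k,d,A)$-stable* if there are *reference distributions* $(\nu_v)_{v\in W}$ with
$$D_A(\sigma_w\|\nu_v)\le k\quad\text{whenever }\|w-v\|\le d.$$
It is *$\gamma$-faithful* if each $\sigma_w$ is supported on $V_\gamma(w)$.

Section 3.1 turns such a family into a private algorithm. Section 3.2 constructs the family, and Section 3.3 sets the parameters.

### 3.1 Selection from panels

A *panel* is a nonempty sequence of indices in $[n]$, with repetition allowed. For a panel $S$, let $v_T(S)$ be the average of its records, rounded to $W$.

---
**Algorithm 1** Panel-based mining

**Input:** Data set $T$, a data-independent finite nonempty collection $\mathcal C$ of panels, an integer $D$, and parameters $\gamma,d,\epsilon,\delta$.

1. **Preprocessing:** Without reading $T$, fix a $\gamma$-faithful $(k,d,A)$-stable family with references $\nu_v$. Put $\delta_0=\min(\delta,\epsilon/3)$.
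2. **Scoring:** For $0\le t\le D$ and $a\in\mathcal A$, set
$$\omega_t^T(a)=\mathbf 1\big[a\in V_{5\gamma-t/n}(f(T))\big]\ \min_{O\subseteq[n],\,|O|\le t}\ \max_{S\in\mathcal C\text{ avoiding }O}\nu_{v_T(S)}(a).$$
An empty maximum is zero.
3. **Sampling:** Give answer $a$ the weight $\sum_{t=0}^De^{\epsilon t/3}\omega_t^T(a)$. Give a failure symbol $\bot$ the weight $|\mathcal C|/\delta_0$.
4. **return** an outcome drawn in proportion to its weight.
---

#### 3.1.1 Implementation

Given the table $(\nu_v)$, the scores can be computed by enumeration. The table has $(n+1)^U$ rows. Its properties matter only for utility: the privacy proof holds for any data-independent table of distributions.

#### 3.1.2 Privacy analysis

**THEOREM 1.** *Algorithm 1 is $(\epsilon,\delta)$-differentially private.*

PROOF. Let $T,T'$ differ in record $i$. We claim that $\omega^{T'}_{t+1}(a)\le\omega^T_t(a)$. The inequality holds for the indicators because $\|f(T)-f(T')\|\le1/n$. For the other factor, let $O$ attain the minimum for $T$. A panel avoiding $O\cup\{i\}$ avoids $O$ and has the same average in both data sets. This proves the claim.

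Let $N_T(\mathcal O)$ be the weight of an event and $N_T$ the total weight. Since $\sum_a\omega_0^{T'}(a)\le|\mathcal C|$, the claim gives
$$N_{T'}(\mathcal O)\le|\mathcal C|+e^{\epsilon/3}N_T(\mathcal O).$$
The weight of $\bot$ ensures that $|\mathcal C|\le\delta_0N_{T'}$. Exchanging $T$ and $T'$ in the display therefore gives $N_T\le(\delta_0+e^{\epsilon/3})N_{T'}\le e^{2\epsilon/3}N_{T'}$. Hence
$$\frac{N_{T'}(\mathcal O)}{N_{T'}}\le\delta_0+e^\epsilon\frac{N_T(\mathcal O)}{N_T}.\qquad\square$$

#### 3.1.3 Utility analysis

Every output other than $\bot$ lies in $V_{5\gamma}(f(T))$. So it suffices to bound the probability of $\bot$.

Call $w^*\in W$ an *anchor* if $\|w^*-f(T)\|\le3\gamma$ and every set of at most $D$ indices is avoided by some $S\in\mathcal C$ with $\|v_T(S)-w^*\|\le d$.

**LEMMA 2.** *Algorithm 1 returns $\bot$ with probability at most $\beta/3$ if $T$ has an anchor, $D\le\gamma n$, and*
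$$D\ge\frac3\epsilon\left(k+(A+1)\ln(2|\mathcal C|)+\ln\frac3{\delta_0\beta}\right).\tag{3}$$

PROOF. Put $L=\ln(2|\mathcal C|)$. Apply (2) to $\sigma_{w^*}$ for each panel with $\|v_T(S)-w^*\|\le d$. By a union bound, answers carrying at least half the mass of $\sigma_{w^*}$ satisfy
$$\nu_{v_T(S)}(a)\ge e^{-k-AL}\sigma_{w^*}(a)$$
for all these panels at once. By faithfulness, the support of $\sigma_{w^*}$ lies in $V_{4\gamma}(f(T))$. Thus $\sum_a\omega_D^T(a)\ge e^{-k-AL}/2$. The probability of $\bot$ is at most $2|\mathcal C|\delta_0^{-1}e^{k+AL-\epsilon D/3}\le\beta/3$. □

### 3.2 Constructing a stable family

Put $M=2U$, and extend each $w\in W$ to $M$ coordinates by $w_{U+i}=-w_i$. Then $\|u-w\|=\max_{i\le M}(u_i-w_i)$.

Let $y_0=1/(64M)$. A *level* is a number $2^jy_0\le1$ with $j\ge0$ an integer. Let $Z$ be the alphabet consisting of a blank and all triples $(i,u_i,y)$ with $i\in[M]$, $u\in W$ and $y$ a level. Put $\Gamma=\ln(2|Z|)=O(\ln(nU))$.

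The next lemma divides $k$ by about $q$, while dividing the radius by only about $\sqrt q$.

**LEMMA 3 (REFINEMENT).** *Let $(\sigma_w)$ be $(k,d,A)$-stable, with $k\ge1$ and $A\ge2$. Let $q\ge1$ and*
$$h\ge300\ln(16M)\sqrt{\Gamma\ln(k+\Gamma+1)}.$$
*There is a $(k',d',A')$-stable family $(\sigma_w^+)$ with*
$$k'=\frac{2k}q+\Gamma+A+2q,\qquad d'=\frac d{h\sqrt q},\qquad A'=A+q.$$
*Each $\sigma_w^+$ is supported on the union of the supports of the $\sigma_u$ with $\|u-w\|\le d/2$.*

PROOF. Set
$$\lambda=\frac{2\ln(16M)}d,\qquad r=\Big\lceil\frac k{q\Gamma}\Big\rceil,\qquad B=\frac k{r\Gamma}.$$
Then $B\le q$, $r\Gamma\le k/q+\Gamma$, $d'\le d/4$ and $2\lambda d'\le1/2$.

*Step 1: states and costs.* A *state* is a pair $s=(u,y)$, where $u\in W$ and $y_1,\dots,y_M$ are levels with sum at most one. Its cost at $w$ is
$$\mathrm{cost}_w(s)=\sum_{i=1}^M\Big(y_i+\frac{t_i^2}{y_i}\Big),\qquad t_i=y_0e^{\lambda(u_i-w_i)} .$$
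Let $p_s$ put mass $y_i$ on the symbol $(i,u_i,y_i)$ and the remaining mass on the blank. Define $c_w(i,u_i,y_i)=(t_i/y_i)^2$ and $c_w(\text{blank})=0$. Then
$$\mathrm{cost}_w(s)=\sum_iy_i+\mathbb E_{z\sim p_s}c_w(z).\tag{4}$$
The purpose of $y$ is that $p_s$ does not depend on $w$.

Let $\tilde p_s$ be the equal mixture of $p_s$ and the uniform distribution on $Z$. Its masses lie in $[e^{-\Gamma},1]$.

*Step 2: the optimization.* Let $\mathcal K_w$ consist of the pairs $(s,\rho)$ with $s=(u,y)$, $\|u-w\|\le d$, and $\rho$ a distribution on the support of $\sigma_u$. Apply Lemma 1 with the distributions $\rho$ and $\tilde p_s^{\otimes r}$, the weights $1$ and $B$, and
$$g=-H(\rho)-A\,\mathrm{KL}(\rho\|\sigma_u)-8k\,\mathrm{cost}_w(s).$$
We obtain $\pi_w$, with mixtures $\bar\sigma_w$ on $\mathcal A$ and $\mu_w$ on $Z^r$. The function
$$\mathrm{Val}_w(s,\rho)=\mathrm{KL}(\rho\|\bar\sigma_w)-A\,\mathrm{KL}(\rho\|\sigma_u)-B\,\mathbb E_{z\sim\tilde p_s^{\otimes r}}\ln\mu_w(z)-8k\,\mathrm{cost}_w(s)$$
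attains its maximum $F_w$ throughout the support of $\pi_w$. By (1), each support pair $(s,\rho)$ and each distribution $\tau$ on the support of $\sigma_u$ satisfy
$$\mathrm{Val}_w(s,\tau)=F_w-(A-1)\,\mathrm{KL}(\tau\|\rho).\tag{5}$$

Call a support pair *good* if $\mathbb E_\rho\ln(\nu_w/\bar\sigma_w)\le1$, where $\nu_w$ is the given reference. Jensen's inequality gives
$$\mathbb E_{\pi_w}\exp\big(\mathbb E_\rho\ln(\nu_w/\bar\sigma_w)\big)\le1.$$
So good pairs have probability at least $1-1/e\ge1/2$. Define $\sigma_w^+$ as the law of $a\sim\rho$, where $(s,\rho)$ is drawn from $\pi_w$ conditioned on being good.

*Step 3: properties of good pairs.* The state with $u=w$ and all $y_i=y_0$ costs $1/32$. Pairing it with $\rho=\sigma_w$ shows that $F_w\ge-k/4$.

For a good pair, stability and (1) bound the sum of the first two terms of $\mathrm{Val}_w$ by $k+1\le2k$. The third term is at most $Br\Gamma=k$. Hence $\mathrm{cost}_w(s)\le13/32$. In particular, $\sum_iy_i\le1/2$. Since $y_i+t_i^2/y_i\ge2t_i$, also $t_i\le1/4$ for every $i$. This gives
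$$\|u-w\|\le\ln(16M)/\lambda=d/2,\tag{6}$$
which proves the assertion about supports.

Doubling one $y_i$ produces another state. It lowers the cost by $y_i(c/2-1)$, where $c=(t_i/y_i)^2$, and moves $\tilde p_s$ by $y_i$ in total variation. Changing one symbol of $z$ changes $\ln\mu_w(z)$ by at most $\Gamma$. So the third term of $\mathrm{Val}_w$ changes by at most $Br\Gamma y_i=ky_i$. Maximality forces $8(c/2-1)\le1$. Therefore, for a good pair,
$$c_w(z)\le3\quad\text{on the support of }p_s.\tag{7}$$

*Step 4: reduction to mutual information.* Fix $v\in W$. Consider the pairs $Y=(w,\rho')$ with $\|w-v\|\le d'$ and $\rho'$ a distribution on the support of $\sigma_w^+$. Apply Lemma 1 to them with the single distribution $\rho'$, weight $1$, and $g=-H(\rho')-A'\,\mathrm{KL}(\rho'\|\sigma_w^+)$.

Let $Y$ have the resulting law. Let $a\sim\rho'$, and let $\nu_v^+$ be the law of $a$. Put $L=\mathbb E\,\mathrm{KL}(\rho'\|\sigma_w^+)$. In Lemma 1 the maximum of Val equals its mean, so (1) gives
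$$\max_{\|w-v\|\le d'}D_{A'}(\sigma_w^+\|\nu_v^+)=I(Y;a)-A'L.$$
It remains to prove that $I(Y;a)\le k'+A'L$.

Given $(Y,a)$, draw a good pair $\kappa=(s,\rho)$ from its posterior given $a$ in the experiment defining $\sigma_w^+$. Compare the law of $(\kappa,a)$ given $Y$ with the unconditioned law $\pi_w(\kappa)\rho(a)$. Their expected relative entropy is at most $L+\ln2\le L_1$, where $L_1=L+1$.

Let $\tau$ be the law of $a$ given $(Y,\kappa)$. Given everything so far, draw independent sequences $z,z'\sim\tilde p_s^{\otimes r}$. By the chain rule and data processing, each of
$$\mathbb E\,\mathrm{KL}(\tau\|\rho),\qquad\mathbb E\,\mathrm{KL}(\mathrm{law}(a|Y)\|\bar\sigma_w),\qquad\mathbb E\,\mathrm{KL}(\mathrm{law}(z'|Y)\|\mu_w)\tag{8}$$
is at most $L_1$.

*Step 5: resampling $Y$.* Put
$$I_j=I(Y;z_1,\dots,z_j),\qquad R_j=1+I_r-I_j,\qquad\Phi=\ln(k+\Gamma+1).$$
The sequence $R_j$ is nonincreasing, with $R_0\le1+r\Gamma\le e^\Phi$ and $R_r=1$. So some $j<r$ has $\ln(R_j/R_{j+1})\le\Phi/r$. Fix this $j$, and write $\zeta=(z_1,\dots,z_j)$. Then
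$$I(Y;z_{j+1}\mid\zeta)=R_j-R_{j+1}\le R_j\Phi/r.\tag{9}$$

Draw $Y'$ from the law of $Y$ given $\zeta$, conditionally independently of everything else. Let $w'$ be its first component. Then $Y'$ has the same law as $Y$. By data processing, $I(Y';a)$ and $I(Y';z')$ are at most $I(Y';\zeta)=I_j$.

By (6) and $\|w-w'\|\le2d'\le d/2$, the pair $(s,\tau)$ belongs to $\mathcal K_{w'}$. Hence $\mathrm{Val}_{w'}(s,\tau)\le F_{w'}$. Subtract (5) and take expectations. We have $\mathbb EF_w=\mathbb EF_{w'}$, and $(a,z')$ is independent of $Y'$ given $(Y,\kappa)$. Thus
$$\mathbb E\ln\frac{\bar\sigma_w(a)}{\bar\sigma_{w'}(a)}+B\,\mathbb E\ln\frac{\mu_w(z')}{\mu_{w'}(z')}\le(A-1)L_1+8k\Delta,$$
where $\Delta=\mathbb E[\mathrm{cost}_{w'}(s)-\mathrm{cost}_w(s)]$.

By (8), $\mathbb E\ln\bar\sigma_w(a)\ge-H(a|Y)-L_1$. By Gibbs' inequality, $\mathbb E\ln\bar\sigma_{w'}(a)\le-H(a|Y')$. So the first expectation on the left is at least $I(Y;a)-I_j-L_1$. In the same way, the second is at least $I_r-I_j-L_1$. Consequently,
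$$I(Y;a)+BR_j\le I_j+B+(A+B)L_1+8k\Delta.\tag{10}$$

*Step 6: the change in cost.* For $\|w-v\|\le d'$, define a function on $Z$ by
$$\phi_w=(c_w-c_v)\,\mathbf 1[c_v\le5].$$
The functions $c_w$ and $c_v$ agree within a factor $e^{2\lambda d'}\le e^{1/2}$, so $|\phi_w|\le13\lambda d'$. By (7), the indicator equals one on the support of $p_s$. Equation (4) now gives
$$\Delta=\mathbb E\,\mathbb E_{p_s}[\phi_{w'}-\phi_w]=2\,\mathbb E\big[\phi_{w'}(z_{j+1})-\phi_w(z_{j+1})\big].$$
The uniform half of $\tilde p_s$ contributes zero, because $w$ and $w'$ have the same law.

The relative entropy of $(Y,\zeta,z_{j+1})$ with respect to $(Y',\zeta,z_{j+1})$ is the left side of (9). Pinsker's inequality yields $\Delta\le37\lambda d'\sqrt{R_j\Phi/r}$. By the AM–GM inequality, $Br=k/\Gamma$, and the choice of $h$,
$$8k\Delta\le BR_j+148^2\,k\Gamma\Phi(\lambda d')^2\le BR_j+k/q.$$
Substitute this in (10), and use $I_j\le r\Gamma\le k/q+\Gamma$ and $B\le q$. We obtain
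$$I(Y;a)\le\frac{2k}q+\Gamma+q+(A+q)(L+1)=k'+A'L.\qquad\square$$

From now on fix $\xi\in(0,1)$. The notation $\tilde O$ hides constants and powers of $\ln(8nbU/(\delta\beta))$, both depending only on $\xi$.

**THEOREM 2.** *For every rule and every $d\ge1/n$, there is a $\gamma$-faithful $(k,d,A)$-stable family with*
$$k=\tilde O\big(bd^2/\gamma^2+n^\xi\big),\qquad A=\tilde O(n^\xi).$$

PROOF. Let $J=\lceil2/\xi\rceil$. Choose $h=\tilde O(1)$ satisfying the hypothesis of Lemma 3 for all $k\le b+2(\Gamma+2+(J+2)n)$. Put $q=(\gamma/d)^{2/J}/h^2$, so that $q\le n^\xi$.

The point masses at $\mathcal R(w)$ form a $(b,d_0,2)$-stable family for every $d_0$, with uniform references. If $q<4$, then $b\le(4h^2)^Jbd^2/\gamma^2$, and this family suffices.

Otherwise, take $d_0=\gamma$ and apply Lemma 3 $J$ times. The radii are $d_j=\gamma/(h\sqrt q)^j$, so $d_J=d$. Also $A_j=2+jq$. Since $2/q\le1/2$, induction gives
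$$k_j\le(2/q)^jb+2(\Gamma+A_J+2q).$$
Our choice of $h$ is therefore valid in every round. The bound on $k_J$ follows from $(2/q)^J=(2h^2)^Jd^2/\gamma^2$. The final family is faithful because $\sum_{j<J}d_j/2\le\gamma$. □

### 3.3 Utility guarantees

Put $\Lambda=n^\xi\ln^c(8nbU/(\delta\beta))$, where $c$ is a sufficiently large constant depending only on $\xi$.

#### 3.3.1 Populations with a deep point

**DEFINITION 4 (TUKEY DEPTH).** A point has depth at least $\alpha>0$ in $P$ if every closed halfspace containing it has $P$-probability at least $\alpha$.

When $U>n$, such a point may lie outside the convex hull of the sample. It can still be approximated robustly by short panels.

**LEMMA 4.** *Let $w^\circ\in[0,1]^U$ have depth at least $\alpha$ in $P$. Let $T\sim P^n$, and let $n_0$ be an integer with $\ln(2U)\le n_0\le n/2$. With probability at least $1-n^{n_0}e^{-\alpha n/16}$, every set of at most $\alpha n/4$ indices is avoided by a panel of length $n_0$ whose average is within $2\sqrt{\ln(2U)/n_0}$ of $w^\circ$.*

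PROOF. Put $\eta=\sqrt{\ln(2U)/n_0}\le1$. For an index sequence $S$ of length less than $n_0$, let $e^S=\sum_{i\in S}(x_i-w^\circ)$ and
$$\mathcal H_S=\Big\{x:\sum_{j=1}^U\sinh(\eta e_j^S)\,(x-w^\circ)_j\le0\Big\}.$$
Condition on the records indexed by $S$. Each other record lies in $\mathcal H_S$ independently, with probability at least $\alpha$. There are at least $n/2$ other records. By Chernoff's bound, more than $\alpha n/4$ of them lie in $\mathcal H_S$, except with probability $e^{-\alpha n/16}$. Take a union bound over the at most $n^{n_0}$ sequences.

Now let $|O|\le\alpha n/4$. Start with the empty sequence, and repeatedly append an index outside $O$ whose record lies in the current $\mathcal H_S$. For $|t|\le1$ we have
$$\cosh(x+t)\le(1+t^2)\cosh x+t\sinh x.$$
So each step multiplies $\sum_j\cosh(\eta e_j^S)$ by at most $1+\eta^2$. After $n_0$ steps, $\eta\|e^S\|\le\ln(2U)+\eta^2n_0$. Dividing by $\eta n_0$ proves the claim. □

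**THEOREM 3.** *For every rule with at most $2^b$ answers, there is an $(\epsilon,\delta)$-differentially private algorithm with the following guarantee. Suppose $P$ has a point of depth at least $\alpha$ within $\gamma$ of $f(P)$, and*
$$n\ge\Lambda\,\frac{\sqrt b}{\epsilon\gamma\min(\alpha,\gamma)}.$$
*Then on $T\sim P^n$ the output lies in $V_{6\gamma}(f(P))$ with probability at least $1-\beta$. The algorithm does not depend on $P$ or $\alpha$.*

PROOF. We may assume $n\ge\Lambda\sqrt b/(\epsilon\gamma^2)$, since otherwise the guarantee is vacuous. Take
$$d^2=\gamma/\sqrt b,\qquad n_0=\lceil16\ln(2U)/d^2\rceil,\qquad\mathcal C=[n]^{n_0}.$$
Then $d\ge2/n$. Run Algorithm 1 with the family of Theorem 2 and the least integer $D$ satisfying (3). Privacy follows from Theorem 1.

Both $bd^2/\gamma^2$ and $\ln|\mathcal C|$ are $\tilde O(\sqrt b/\gamma)$. Hence $D=\tilde O(n^\xi\sqrt b/(\epsilon\gamma))$. The hypothesis on $n$ ensures that
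$$D\le\min(\gamma,\alpha/4)\,n,\qquad n_0\le n/2,\qquad n^{n_0}e^{-\alpha n/16}\le\beta/3.$$
By Hoeffding's inequality, it also ensures that $\|f(T)-f(P)\|\le\gamma$ except with probability $\beta/3$.

Suppose this event and the event of Lemma 4 both hold. The panels in Lemma 4 approximate the deep point within $d/2$. Rounding both to $W$ adds at most $1/n\le d/2$. So the rounded deep point is an anchor. By Lemma 2, except with a further probability $\beta/3$, the output lies in $V_{5\gamma}(f(T))\subseteq V_{6\gamma}(f(P))$. □

#### 3.3.2 Arbitrary data sets

**THEOREM 4.** *Suppose that*
$$n\ge\frac\Lambda\epsilon\left(\Big(\frac b{\gamma^2}\Big)^{2/3}+\frac1{\gamma^2}\right).$$
*For every rule with at most $2^b$ answers, there is an $(\epsilon,\delta)$-differentially private algorithm whose output, on every $T$, lies in $V_{5\gamma}(f(T))$ with probability at least $1-\beta$.*

PROOF. Let $G=\lceil\Lambda_1/\epsilon\rceil$, where $\Lambda_1=\tilde O(n^\xi)$ is chosen below. Put $n_1=\lfloor n/G\rfloor$ and $t=\lceil\sqrt{n_1}\rceil$. For $c$ large enough, the hypothesis gives
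$$n_1\ge\max\{(b/\gamma^2)^{2/3},\,4/\gamma^2\}.$$
Thus $t<n_1$ and $b/(n_1\gamma^2)\le t\le\gamma n_1$.

Choose $G$ disjoint blocks of $n_1$ indices uniformly at random. Let $\mathcal C$ consist of the sets obtained by removing at most $t$ indices from one block. Then $|\mathcal C|\le G(n+1)^t$. Take $D=Gt\le\gamma n$ and
$$d=\sqrt{\frac{\ln(6GU/\beta)}{2n_1}}+\frac t{n_1}+\frac1n=\tilde O(n_1^{-1/2}).$$
Run Algorithm 1 with the family of Theorem 2. It is private for each choice of blocks.

The right side of (3) is $\tilde O(n^\xi t/\epsilon)$, with hidden factors independent of $\Lambda_1$. Choose $\Lambda_1$ so that (3) holds.

Hoeffding's inequality holds for sampling without replacement. So, except with probability $\beta/3$, every block average differs from $f(T)$ by at most the first term of $d$. Any $D$ indices meet some block in at most $t$ places. Removing them moves that block's average by at most $t/n_1$. Therefore the rounding of $f(T)$ is an anchor, and Lemma 2 applies. □

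## 4. EXAMPLES AND OPTIMALITY

In place of experiments, we identify populations to which Theorem 3 applies. The mean has depth at least $1/2$ in a centrally symmetric population. It has depth at least $1/e$ in a log-concave one [19].

Say that $P$ has *kurtosis at most $C$* if $\mathbb EX^4\le C(\mathbb EX^2)^2$ for every linear form $X=\langle y,x-f(P)\rangle$.

**LEMMA 5.** *(a) If $P$ has kurtosis at most $C$, then its mean has depth at least $1/(4C)$.*

*(b) Suppose $P$ is a mixture of an arbitrary component of weight at most $\gamma/2$ and $G$ other components. Suppose that in each of these $G$, the component's mean has depth at least $\alpha_0$. Then $P$ has a point of depth at least $\gamma\alpha_0/(2G)$ within $\gamma$ of $f(P)$.*

PROOF. (a) We may assume $\mathbb EX^2=1$. Hölder's inequality gives $\mathbb E|X|\ge C^{-1/2}$. Since $\mathbb EX=0$, Cauchy–Schwarz gives $\Pr[X\ge0]\ge(\mathbb E|X|/2)^2\ge1/(4C)$.

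(b) Discard the arbitrary component and those of weight below $\gamma/(2G)$. The mean of what remains is within $\gamma$ of $f(P)$. A halfspace containing it contains the mean of some remaining component. □

**Latent class models.** Suppose customers belong to $G$ classes. Within a class, items are bought independently, with probabilities in $\{0,1\}\cup[p,1-p]$ for some $0<p\le1/2$. Let the patterns be the itemsets of size at most $\ell$.

A linear form in the pattern indicators is then a polynomial of degree at most $\ell$ in independent bits. Such a polynomial satisfies $\mathbb EX^4\le(9/p)^\ell(\mathbb EX^2)^2$ [24, Chapter 10]. By Lemma 5, error $6\gamma$ is achieved once
$$n\ge8\Lambda G(9/p)^\ell\sqrt b/(\epsilon\gamma^2).$$

**Product distributions.** Rare coordinates can have large kurtosis. Independent noise removes this obstacle.

**COROLLARY 1.** *Suppose $n\ge16\Lambda\sqrt b/(\epsilon\gamma^2)$. For every rule with at most $2^b$ answers, some $(\epsilon,\delta)$-differentially private algorithm has the following property. For every product distribution $P$ on $[0,1]^U$, its output on $T\sim P^n$ lies in $V_{18\gamma}(f(P))$ with probability at least $1-\beta$.*

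PROOF. Replace each entry $x$ by $(x+1\pm1)/3$, with independent uniform signs. A private algorithm stays private when run on the transformed records.

Before division by three, each centered coordinate has variance at least one and absolute value at most two. So its kurtosis is at most four. By independence, the same holds for every linear form. By Lemma 5, the transformed mean has depth at least $1/16$. Apply Theorem 3 to the rule $w\mapsto\mathcal R(\mathrm{clip}(3w-1))$, where each coordinate is clipped to $[0,1]$. □

**The exponent is optimal.** Steinke and Ullman [28] consider algorithms that select $K\ll U$ coordinates. They require the expected total frequency to be within $K/10$ of the optimum for every product distribution on $\{0,1\}^U$. They prove that $(1,\delta)$-privacy, with $\delta$ a small constant multiple of $1/(nU)$, forces $n=\Omega(\sqrt K\log U)$.

The top-$K$ rule has $b=\lceil K\log_2U\rceil$. For small constants $\gamma$ and $\beta$, the guarantee of Corollary 1 implies their accuracy condition. Hence $\sqrt b$ cannot be replaced by a smaller power of $b$ in Corollary 1. The reduction above shows the same for Theorem 3.

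Their case $K=1$, $U=2^b$ requires $\Omega(b)$ records. So some dependence on $\log U$ is also necessary.

## 5. GENERAL RANKING

Let $\mathcal F$ be any nonempty family of $K$-element sets of patterns. Examples include disjoint itemsets, sets within a budget, and Hamiltonian cycles in a graph whose edges are patterns. Every rule choosing from $\mathcal F$ has $b\le\lceil K\log_2U\rceil$.

Write $f$ for the relevant frequency vector, and suppose the output $S$ is $r$-valid. If the rule maximizes total frequency, then
$$\sum_{j\in S'}f_j-\sum_{j\in S}f_j\le r\,|S\mathbin{\triangle}S'|\qquad\text{for every }S'\in\mathcal F.$$
This holds because $S$ is optimal for the perturbed frequencies and the common patterns cancel. When $\mathcal F$ contains all $K$-sets, exchanging one pattern gives the soundness and completeness conditions of [4] with error $2r$.

If the rule instead maximizes the smallest frequency, the guarantee applies to each pattern. Whenever some feasible set has all its frequencies at least $\theta$, every reported pattern has frequency at least $\theta-2r$.

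For constant $r$ and $\epsilon$, and up to logarithmic factors, either guarantee needs only $K^{1/2+O(\xi)}$ records under the depth condition with constant $\alpha$. This matches the exponent for unconstrained top-$K$, whatever $\mathcal F$ is. On arbitrary data, $K^{2/3+O(\xi)}$ records suffice.

## 6. RELATED WORK

**Top-$K$ and special constraints.** Square-root bounds for top-$K$ follow from advanced composition. They also hold for one-shot noise [9, 26]. Pagh et al. [25] obtain the corresponding bound for spanning trees by input perturbation. Lower bounds appear in [2, 28]. These upper bounds are efficient and depend better on $\gamma$ than ours, but they use the greedy structure of their problems.

**General rules.** The closest general result we know is the exponential mechanism [20], with each answer scored by its distance from validity, as in inverse-sensitivity mechanisms [1]. It needs $O((b+\ln(1/\beta))/(\epsilon\gamma))$ records. Leeman and Manurangsi [17] nearly match this using Gaussian noise alone. The large margin mechanism [8] improves on it when few answers are competitive. Our bounds allow exponentially many competitive answers.

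**Synthetic data sets.** One can release all frequencies and then apply the rule [5, 15]. The cost is then polynomial in the number of items, however short the answer is.

**Sources of the techniques.** Conditioning on a short sample to remove correlations, as in (9), is the pinning argument of [22, 27]. Seeking a quadratic bound was suggested by Ball's Markov type [3]. Induction on scales is used for the related problem of randomly partitioning finite subsets of $L_p$ [23].

Algorithm 1 is a weighted relative of sparse selection [14]. Its minimum over deletions and maximum over surviving subsets follow ideas of the shifted inverse mechanism [12] and of monotonization [18]. General reductions between replicability and privacy appear in [7]. Tukey depth is used for private mean estimation in [6]. Lemma 4 combines a greedy proof of the approximate Carathéodory theorem [21] with a sample compression argument [16].

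## 7. CONCLUSIONS

Under a depth condition on the population, the square-root saving of approximate differential privacy extends to every rule on pattern frequencies. This holds at constant accuracy, up to an arbitrarily small power and logarithmic factors. Without the condition, the cost is still polynomially smaller than the output length.

The main open question is to close the gap between exponents $1/2$ and $2/3$ on arbitrary data. Our method is weakest on data made of many small clusters, since a few deletions can erase a whole cluster. It is also open to obtain the optimal dependence on $\gamma$, and to determine which rules admit an efficient implementation.
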